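# On Newton's method when the derivative is Hölder continuous in the mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Newton's method for $f(x)=y$, with $f$ differentiable and locally Lipschitz in $\mathbb R^d$, when the $p$-Hölder condition on $f'$ holds only in the $L^q$ mean. If $p=1$ or $pq>d$, then almost every point where $f'$ is invertible, taken as the root, attracts a set of starting points of density one, with order at least $1+p$. This order is optimal. For $p=1$, which includes derivatives of bounded variation, we prove a Mysovskii-type theorem in which Mysovskii's number controls the measure of the set of failure. In every other case there is a bi-Lipschitz map for which the iterates tend to infinity from almost every starting point, for all roots outside a set of arbitrarily small measure.

*Keywords:* Newton's method; Mysovskii-type theorem; Convergence order; Derivative of bounded variation

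## 1. Introduction

This paper concerns Newton's iteration
$$x_{n+1}=x_n-f'(x_n)^{-1}\big(f(x_n)-y\big)\tag{1}$$
for the equation
$$f(x)=y,\tag{2}$$
where $f$ maps an open set $D\subset\mathbb R^d$ into $\mathbb R^d$. Unless stated otherwise, $f$ is locally Lipschitz and Fréchet differentiable at every point. We do not assume that $f'$ is continuous.

The usual convergence theorems rest on the condition
$$\|f'(x+h)-f'(x)\|\le K\|h\|^p\qquad\forall x,\ x+h\in D.\tag{3}$$
With $p=1$ it is the hypothesis of Kantorovich and of Mysovskii (see [1]). The case $0<p<1$ is treated, for example, in [2–4]. Huang [3] assumes $\|f'(x)^{-1}\|\le B$ on a sufficiently large convex domain and $\|x_1-x_0\|\le\eta$. He proves convergence with order $1+p$ when $BK\eta^p<1+p$, and shows by an example with one prescribed root that this order is attained. For $p=0$ he obtains linear convergence when $BK<1$.

For discontinuous derivatives, fast convergence is usually derived from semismoothness at the root [5,6]. Maps that are semismooth on an open set are strictly differentiable almost everywhere [7]. In the other direction, Kummer [5] gave a real Lipschitz function, and one right-hand side, for which the iterates alternate from almost every starting point.

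We ask what remains of this theory if (3) is required only on average:
$$\Big(\int_{D\cap(D-h)}\|f'(x+h)-f'(x)\|^q\,dx\Big)^{1/q}\le K\|h\|^p\qquad\forall h\in\mathbb R^d,\tag{4}$$
where $0<p\le1$ and $1\le q<\infty$. The conclusion to hope for is that, for almost every root, (1) converges from most nearby starting points. As far as we know, this question has not been considered.

If $pq>d$, an embedding theorem settles it. If $pq\le d$, every neighbourhood of a typical root may contain open sets on which a Newton step increases the error. These sets are small. But the iteration compresses volume so strongly that it is not clear whether the iterates avoid them.

We show that the hoped-for conclusion holds for all $f$ satisfying (4) **if and only if $p=1$ or $pq>d$**, and that the optimal order is then $1+p$. For $p=1$ the exceptional set has measure $O((BK\eta)^q)$, so Mysovskii's number $BK\eta$ keeps a quantitative meaning. For $p<1$ and $pq\le d$, the iterates can be steered into the small bad sets at every step from the second on.

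The threshold $p=1$ resembles the one for flows of Sobolev and BV vector fields [8,9], and our use of maximal functions is inspired by Crippa and De Lellis [10]. In that theory, control of volume compression comes from an assumption on the divergence. Here it has to be proved, and we obtain it by moving the root together with the starting point.

## 2. Convergence and its optimal order

We write $O(z,r)$ for an open ball, $|E|$ for Lebesgue measure, $\|\cdot\|_q$ for the $L^q$ norm, and
$$R(a,b)=f(b)-f(a)-f'(a)(b-a).$$
A sequence $x_n\to z$ has *order at least* $\sigma_0$ if $\|x_{n+1}-z\|=O(\|x_n-z\|^\sigma)$ for every $1\le\sigma<\sigma_0$. This is the Q-order of [1].

The first theorem needs neither Lipschitz continuity nor pointwise differentiability.

**Theorem 1.** *Let $f:\mathbb R^d\to\mathbb R^d$ be continuous with a locally integrable weak derivative, and let $f'$ be any Borel representative of that derivative. Suppose that (4) holds with $p=1$. Let $B,\eta>0$, $0<H\le1/10$ and $\|h\|\le\eta$, and put*
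$$Z=\{u:\|f'(u)^{-1}\|\le B\},\qquad \eta_n=2^{-n}H^{2^n-1}\eta .$$
*Then the following statements hold for all $u\in Z$ outside a set of measure at most*
$$\big(C_d\,BK\eta/H\big)^q,$$
*where $C_d$ depends only on $d$.*

*(a) (Semilocal form.) For $x_0=u$ and $y=f(u)+f'(u)h$, the sequence (1) is well defined and converges to a solution $x^*$ of (2), with $\|x^*-x_n\|\le2\eta_n$.*

*(b) (Local form.) For $x_0=u+h$ and $y=f(u)$, the sequence (1) is well defined, and*
$$\|x_n-u\|\le\eta_n,\qquad\|x_{n+1}-u\|\le2^{n-1}H\eta^{-1}\|x_n-u\|^2 .$$

We need two lemmas. The first is a standard type of pointwise inequality (cf. [11,12]). We include a proof that also covers $q=1$. Until the end of the proof of Theorem 1, $c$ denotes constants depending only on $d$.

**Lemma 1.** *There are Borel sets $F_t$, increasing with $t>0$, such that $|\mathbb R^d\setminus F_t|\le(cK/t)^q$ and*
$$\|f'(a)-f'(b)\|\le t\|a-b\|,\qquad\|R(a,b)\|\le t\|a-b\|^2\qquad\forall a,b\in F_t.\tag{5}$$

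**Proof.** By (4), the distribution $f''$ is an $L^q$ function, or a finite measure if $q=1$, of norm at most $cK$. Let $M$ be the Hardy–Littlewood maximal function of $\|f''\|$. The weak $(1,1)$ inequality and Jensen's inequality give $|\{M>t\}|\le(cK/t)^q$.

Let $f_r(x)=\int f(x-rv)\rho(v)\,dv$, where $\rho$ is a radial mollifier supported in the unit ball. Then $\|\partial_rf_r'(x)\|\le cM(x)$, and $\|f_r''(w)\|\le cM(x)$ for $\|w-x\|\le r$. Moreover $v\rho(v)$ is the gradient of a smooth function supported in the unit ball. An integration by parts therefore gives $\|\partial_rf_r(x)\|\le crM(x)$. So at every Lebesgue point $x$ of $f'$,
$$\|f_r'(x)-f'(x)\|\le crM(x),\qquad\|f_r(x)-f(x)\|\le cr^2M(x).$$
For two such points $a,b$, apply Taylor's formula to $f_r$ with $r=\|a-b\|$. This gives (5) with $c(M(a)+M(b))$ in place of $t$. Let $F_t$ be the set of Lebesgue points at which $2cM\le t$. □

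**Lemma 2.** *Let $a,b$ be $\frac32$-Lipschitz maps from a subset of $\mathbb R^d$ into $F_t$, with $\|a-b\|\le\epsilon$, and let $v$ be one of them. Suppose that $\|f'(v)^{-1}\|\le2B$ and $\alpha:=2Bt\epsilon\le1$. Then the map $T=f'(v)^{-1}R(a,b)$ is $9\alpha$-Lipschitz, and*
$$\|T\|\le2Bt\|a-b\|^2\le\alpha\epsilon .$$

**Proof.** The bound on $\|T\|$ follows from (5). Consider two arguments at distance $\delta$, and mark the values at the second one by a bar. If $\delta\ge\epsilon$, then $\|T-\bar T\|\le2\alpha\delta$. If $\delta<\epsilon$, we use the identity
$$R(a,b)-R(\bar a,\bar b)=R(\bar b,b)-R(\bar a,a)+\big(f'(\bar a)-f'(a)\big)(b-a)+\big(f'(\bar b)-f'(\bar a)\big)(b-\bar b).$$
By (5), the right side has norm at most $(\frac94+\frac94+\frac32+\frac32)t\epsilon\delta=\frac{15}2t\epsilon\delta$. Since
$$T-\bar T=f'(v)^{-1}\big[R(a,b)-R(\bar a,\bar b)+(f'(\bar v)-f'(v))\bar T\big],$$
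we obtain $\|T-\bar T\|\le2B(\frac{15}2+\frac32)t\epsilon\delta=9\alpha\delta$. □

**Proof of Theorem 1.** Put
$$t_n=\frac{2^{n-2}H}{B\eta},\qquad\alpha_n=2Bt_n\eta_n=\tfrac12H^{2^n}.$$
Then $\alpha_n\eta_n=\eta_{n+1}$ and $9\sum_n\alpha_n\le\frac12$.

We regard the iterates as functions of $u$. Write $v_n=x_{n+1}$ in case (a), so that $v_{-1}=u$, and $v_n=x_n$ in case (b). In both cases $v_0=u+h$. The iteration reads
$$v_{n+1}-v_n=-f'(v_n)^{-1}R(v_{n-1},v_n)\quad\text{in case (a)},\tag{6}$$
$$v_{n+1}-u=f'(v_n)^{-1}R(v_n,u)\quad\text{in case (b)}.\tag{7}$$
Define $Z_{-1}=Z\cap F_{t_0}$ and $Z_n=\{u\in Z_{n-1}:v_n(u)\in F_{t_n}\}$. We claim that on $Z_{n-1}$:

- $v_n$ is defined, and $v_n-\mathrm{id}$ is Lipschitz with constant $9\sum_{j<n}\alpha_j\le\frac12$;
- $\|v_n-v_{n-1}\|\le\eta_n$ in case (a), and $\|v_n-u\|\le\eta_n$ in case (b).

This is clear for $n=0$. Suppose it is true up to $n$. On $Z_n$, (5) gives
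$$\|f'(v_n)-f'(u)\|\le\sum_{j\le n}t_j\eta_j\le\frac1{2B},$$
so $\|f'(v_n)^{-1}\|\le2B$ by the Banach lemma. Lemma 2, applied to (6) or (7) with $t=t_n$ and $\epsilon=\eta_n$, proves the claim for $n+1$. It also gives the second estimate in (b).

By the claim, $v_n$ is injective on $Z_{n-1}$ and its inverse is $2$-Lipschitz. Hence
$$|Z_{n-1}\setminus Z_n|\le2^d\,|\mathbb R^d\setminus F_{t_n}|\le2^d(cK/t_n)^q .$$
Summing over $n$, we find in each of the two cases
$$\Big|Z\setminus\bigcap_nZ_n\Big|\le(1+2^{d+1})\,(4cBK\eta/H)^q .$$
On $\bigcap_nZ_n$, statement (b) has already been proved. In case (a) the sequence converges to some $x^*$, with $\|x^*-x_n\|\le\sum_{j\ge n}\eta_j\le2\eta_n$. Also $\|f(v_n)-y\|=\|R(v_{n-1},v_n)\|\le t_n\eta_n^2\to0$, so $f(x^*)=y$. □

We return to the standing assumptions of Section 1.

**Theorem 2.** *Suppose that (4) holds, with $p=1$ or $pq>d$. Then for almost every $z\in D$ at which $f'(z)$ is invertible, the starting points from which (1), with $y=f(z)$, converges to $z$ with order at least $1+p$ have density one at $z$. The other starting points fill a fraction $o(r^\sigma)$ of $O(z,r)$ as $r\to0$, for every $\sigma<q$.*

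*The order is optimal. For each $0<p\le1$ there is a map $f$ on $\mathbb R^d$ satisfying $\|f'-I\|\le1/10$ and (3), hence (4) on every bounded $D$, such that for almost every $(x_0,z)$ we have $z\ne x_n\to z$ and*
$$\lim_{n\to\infty}\frac{\log\|x_{n+1}-z\|}{\log\|x_n-z\|}=1+p .$$

**Proof.** Write $e_n=\|x_n-z\|$. The convergent sequences obtained below stay near $z$, so the first assertion is local. Multiplying $f$ by a smooth cutoff and changing $K$, we may assume $D=\mathbb R^d$.

*The case $p=1$.* Fix an integer $B\geq1$ and take $H=1/10$. Let $\phi_j(z)$ be the fraction of points $x_0\in O(z,2^{-j})$ for which Theorem 1(b) fails with $u=z$ and $\eta=2^{-j}$. By Fubini's theorem,
$$\int_Z\phi_j(z)\,dz\le(10C_dBK2^{-j})^q .$$
Thus for almost every $z\in Z$ we have $\sum_j2^{j\sigma}\phi_j(z)<\infty$ for all $\sigma<q$. The estimates in (b) imply order at least $2$, because $2^n\eta_n^\delta\to0$ for every $\delta>0$. Now let $B\to\infty$.

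*The case $p<1$, $pq>d$.* Fix $d/q<\sigma<p$. By (4), the function
$$w(x)=\int_{\|h\|<1}\|f'(x+h)-f'(x)\|^q\,\|h\|^{-d-\sigma q}\,dh$$
is integrable. We use the fractional Morrey inequality ([13, Theorem 8.2], after subtracting the mean and rescaling). It states that on a ball $O$ of radius $r$,
$$\operatorname*{ess\,osc}_OA\le Cr^{\sigma-d/q}\Big(\iint_{O\times O}\frac{\|A(a)-A(b)\|^q}{\|a-b\|^{d+\sigma q}}\,da\,db\Big)^{1/q}.$$
So $f'$ has a continuous representative, and therefore $f\in C^1$. At each Lebesgue point $z$ of $w$, the oscillation of $f'$ on $O(z,r)$ is $O(r^\sigma)$. If $f'(z)$ is invertible, (7) gives $e_{n+1}\le Ce_n^{1+\sigma}$ in a full neighbourhood of $z$. Let $\sigma\uparrow p$ along a sequence.

*Optimality.* Take $\varphi\in C_c^\infty(O(0,2))$ equal to $1$ on $O(0,1)$. For $j\ge1$ and $a\in\Lambda_j=2^{-j}d^{-1}\mathbb Z^d$, put
$$g_{j,a}(x)=j^{-2}2^{-jp}\varphi\big(2^j(x-a)\big)(x-a),\qquad f=\mathrm{id}+\kappa\sum_{j,a}\beta_{j,a}g_{j,a},$$
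where the $\beta_{j,a}$ are independent and uniformly distributed on $[-1,1]$. For fixed $j$ the supports have bounded overlap. Hence the derivative of the $j$th layer has supremum norm and $p$-Hölder seminorm $O(j^{-2})$. For small $\kappa>0$, every such $f$ satisfies (3) and $\|f'-I\|\le1/10$. Consequently $e_{n+1}\le e_n/4$ and $e_{n+1}\le Ce_n^{1+p}$.

Fix $x_0\ne z$. If $e_n>0$, select the least $j\ge1$ with $2^{-j}\le e_n/8$. Then select the point $a\in\Lambda_j$ nearest to $x_n$, with a fixed rule for ties. We have $\|x_n-a\|<2^{-j}$, and the support of $g_{j,a}$ lies in $O(x_n,e_n/2)$. This ball contains none of $z,x_0,\dots,x_{n-1}$. Therefore the event that a given pair $(j,a)$ is selected at step $n$ does not depend on $\beta_{j,a}$, and neither does the value of $x_n$ on this event. On this event
$$R(x_n,z)=R_0-\kappa\beta_{j,a}\,j^{-2}2^{-jp}(z-a),\qquad\|z-a\|\ge e_n/2,$$
where $R_0$ does not depend on $\beta_{j,a}$. Integrating over $\beta_{j,a}$ and summing over the disjoint events, we get
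$$\Pr\big\{e_n>0,\ \|R(x_n,z)\|\le t\kappa j^{-2}2^{-jp}e_n\big\}\le2t\qquad(t>0).$$
By (7), $e_{n+1}\ge\|R(x_n,z)\|/2$. Letting $t\to0$ shows that almost surely no $e_n$ vanishes. Taking $t=n^{-2}$ and using the Borel–Cantelli lemma, we find that almost surely $e_{n+1}\ge C^{-1}n^{-2}j^{-2}e_n^{1+p}$ for large $n$. Both $n$ and $j$ are $O(\log(1/e_n))$, so the limit follows. By Fubini's theorem, almost every choice of the coefficients works for almost every $(x_0,z)$. □

## 3. Divergence in the remaining cases

We allow a general modulus of continuity. Fix $1\le q<\infty$ and a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with
$$\lim_{t\to0}\frac{\omega(t)}t=\infty,\qquad\liminf_{t\to0}\frac{\omega(t)}{t^{d/q}}>0,\tag{8}$$
and write
$$[g]=\sup_{h\ne0}\frac{\|g'(\cdot+h)-g'\|_q}{\omega(\|h\|)} .$$
For $\omega(t)=t^p$, condition (8) means $p<1$ and $pq\le d$. If $q\le d$, the second part of (8) follows from the first. So in that range every modulus with $\omega(t)/t\to\infty$ is allowed, however slow the growth.

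**Theorem 3.** *Assume (8) and let $0<\varepsilon\le1/10$. There are an everywhere Fréchet differentiable, bi-Lipschitz bijection $f$ of $\mathbb R^d$ and a Borel set $S$ with $|S|\le\varepsilon$ such that:*

*(i) $[f]\le\varepsilon$;*

*(ii) $\|f'(a)^{-1}\|\le(\frac12-3\varepsilon)^{-1}$ and $\|f'(a)-f'(b)\|\le\frac12+4\varepsilon$ for all $a,b$;*

*(iii) for almost every $(x_0,z)\in\mathbb R^d\times(\mathbb R^d\setminus S)$, the sequence (1) with $y=f(z)$ satisfies $\|x_n\|\to\infty$.*

Put $\lambda=\frac12-2\varepsilon$. The derivative of $f$ will be close to $I$ off $S$, and close to $\lambda I$ on an open set $W\subset S$. A step taken from $W$ then overshoots a root outside $S$ and increases the error. We shall make almost every sequence lie in $W$ from $x_2$ on.

Consider pairs $P=(f,\theta)$, where $f:\mathbb R^d\to\mathbb R^d$ is differentiable and $\theta:\mathbb R^d\to[\lambda,1]$ is Borel. We call $\tilde P=(f+g,\theta-s)$ a *$\tau$-change* of $P$ if, for all $x$ and $h$,

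- (A) $s\ge0$ and $|\{s>0\}|\le\tau$;
- (B) $\|g(x)\|\le\tau$ and $\|g'(x)+s(x)I\|\le\tau$;
- (C) $\|g(x+h)-g(x)\|\le(s(x)+\tau)\|h\|$;
- (D) $[g]\le\tau$.

The change is *confined to* a set $V$ if $g(x)=0$ and $g'(x)=0$ whenever $x\notin V$ and $s(x)=0$. A $\tau$-change followed by a $\tau'$-change is a $(\tau+\tau')$-change, and it is confined to $V$ if both are.

A *state* is an $\varepsilon$-change of $(\mathrm{id},1)$. A state is *smooth* if $f,\theta\in C^\infty$ and it is a $\tau$-change of $(\mathrm{id},1)$ for some $\tau<\varepsilon$. Sufficiently small $C^\infty$ changes of a smooth state are again smooth states, and all changes below are understood to produce states. Every state has $\|f'-\theta I\|\le\varepsilon$, so $\|f'\|\le2$ and $\|f'^{-1}\|\le5$. With a state we associate
$$N(x,y)=x-f'(x)^{-1}(f(x)-y),\qquad W=\operatorname{int}\{\theta=\lambda\}.$$
Objects belonging to $\tilde P$ carry a tilde. Any change has $s=0$ on $W$, so $W\subset\tilde W$. By (B), for $(x,y)$ in a fixed bounded set,
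$$\|\tilde N(x,y)-N(x,y)\|\le C\tau\quad\text{whenever }s(x)=0.\tag{9}$$

Call a family of smooth maps $g_r$ *negligible* if the supports lie in a fixed ball, the $g_r''$ are uniformly bounded, and $\|g_r\|_{C^1}\to0$ as $r\to0$. For such a family, $\|g_r'(\cdot+h)-g_r'\|_q\le C\min(\|g_r\|_{C^1},\|h\|)$. By (8),
$$\sup_{t>0}\frac{\min(a,t)}{\omega(t)}\le\sup_{0<t\le a}\frac t{\omega(t)}\to0\qquad(a\to0).\tag{10}$$
So for any $\tau>0$, the pair $(f+g_r,\theta)$ is a $\tau$-change when $r$ is small.

We shall twice use the following negligible families. Given $\kappa\in(0,1)$, fix $\zeta\in C_c^\infty((-\frac12,\frac12)^d)$ equal to $1$ on the concentric open cube of volume $1-\kappa$. For a cube $Q$ with side $r$ and centre $a$, put $\zeta_Q(x)=\zeta((x-a)/r)$. The *core* of $Q$ is the concentric open cube of volume $(1-\kappa)r^d$. Let $Q$ run through some cubes of a grid of side $r$, all within a fixed ball. Let $\gamma_Q$ be smooth on $Q$, with $\gamma_Q(a)=0$, $\gamma_Q'(a)=0$ and uniformly bounded second derivatives. Then, for fixed $\kappa$,
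$$g_r=\sum_Q\zeta_Q\gamma_Q\tag{11}$$
is negligible, by Taylor's formula and the product rule.

The first lemma adds prescribed points to $W$.

**Lemma 3.** *Given a smooth state, a finite set $X$ and $\tau>0$, there is a smooth $\tau$-change, confined to the empty set, with $X\subset\tilde W$.*

**Proof.** By composing changes and translating, we may assume $X=\{0\}$. Fix a smooth nonincreasing function $\psi$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\delta,r\in(0,1)$ put
$$\chi(x)=\psi\big(\delta\log(\|x\|/r)\big),\qquad\chi(0)=1,\qquad u(x)=\chi(x)x .$$
With $m=\theta-\lambda$, take $s=m\chi$ and $g(x)=-s(x)x$. Then $\theta-s\ge\lambda$, with equality near $0$. Since $s\ge0$ is smooth, $g$ and $g'$ vanish wherever $s$ does.

Write $g=-m(0)u-(m-m(0))u$. For fixed $\delta$, the map $u$ is supported in $\overline{O(0,r)}$, and $u,u',u''$ are $O(r),O(1),O(1/r)$ respectively. So the second term of $g$ is negligible, and $s-m(0)\chi\to0$ uniformly as $r\to0$. It therefore suffices to prove, with $C$ independent of $\delta$ and $r$, that
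$$\|u'-\chi I\|\le C\delta,\qquad\|u(x+h)-u(x)\|\le(\chi(x)+C\delta)\|h\|,\qquad\limsup_{r\to0}\,[u]\le C\delta .$$
We then choose first $\delta$ and then $r$ small.

The first inequality follows from
$$u'(x)=\chi(x)I+\delta\,\psi'\big(\delta\log(\|x\|/r)\big)\,\hat x\hat x^T,\qquad\hat x=x/\|x\| .\tag{12}$$
For the second, name the points $x$ and $x+h$ as $a,b$, with $\|a\|\le\|b\|$. Then
$$u(b)-u(a)=\chi(b)(b-a)+(\chi(b)-\chi(a))a .$$
Here $\chi(b)\le\chi(x)$. The last term vanishes if $a=0$, and otherwise has norm at most $C\delta\|a\|\log(\|b\|/\|a\|)\le C\delta\|h\|$.

For the third, suppose first that $q\le d$. Then
$$\|u'(\cdot+h)-u'\|_q\le C_\delta\,r^{d/q}\min(1,\|h\|/r)\le C_\delta\min(r,\|h\|),$$
so $[u]\to0$ by (10). If $q>d$, (12) gives
$$\|u'(x+h)-u'(x)\|\le C\delta\Big(\Big|\log\frac{\|x+h\|}{\|x\|}\Big|+\|\widehat{x+h}-\hat x\|\Big).$$
The bracket has only logarithmic singularities and is $O(1/\|x\|)$ at infinity. It thus lies in $L^q$, and by scaling its norm is $C\|h\|^{d/q}$. By (8) this is at most $C\omega(\|h\|)$ for $\|h\|\le1$. For $\|h\|>1$ we use $2\|u'\|_q/\omega(1)\to0$. □

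The next lemma focuses a Newton step onto finitely many points, provided that $y$ is an affine function of the current iterate.

**Lemma 4.** *Given a smooth state, an open ball $V$, affine maps $L_1,\dots,L_J$ of $\mathbb R^d$ and $\tau>0$, there is a smooth $\tau$-change, confined to $V$, such that*
$$|\{x\in V:\tilde N(x,L_jx)\notin\tilde W\}|<\tau\qquad(1\le j\le J).$$

**Proof.** For a smooth state, the set $A=\{x\in V:N(x,L_jx)\in W\}$ is open. By (9), a sufficiently small change removes from any given compact subset of $A$ only points where $s>0$. Hence the required inequality for one index, once obtained, survives all sufficiently small later changes. It is therefore enough to treat a single map $L$.

Take a smooth map $\varphi:\mathbb R^d\to\mathbb R^d$ that is nonzero exactly on $V$. The sets $\{x\in V:f(x)+\beta\varphi(x)=Lx\}$, $\beta\in\mathbb R$, are disjoint, so all but countably many are null. After an arbitrarily small change confined to $V$, we may thus assume $f(x)\ne Lx$ almost everywhere in $V$. Choose a compact set $V_0\subset V$ on which $f\ne L$, with $|V\setminus V_0|<\tau/2$.

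The map $\Phi(x)=N(x,Lx)$ is smooth, and $\|\Phi(x)-x\|$ has a positive lower bound on a compact neighbourhood of $V_0$ in $V$. For small $r$, this neighbourhood contains all cubes of a grid of side $r$ that meet $V_0$. For such a cube $Q$, with centre $a$, put $b=\Phi(a)$ and
$$w(x)=f'(x)(\Phi(x)-b)=Lx-f(x)-f'(x)(b-x).$$
In polar coordinates about $b$, define
$$\gamma_Q(b+\rho e)=-\rho\int_{\|a-b\|}^{\rho}w(b+te)\,\frac{dt}{t^2},\qquad\rho>0,\ \|e\|=1 .$$
Then $\gamma_Q-\rho\,\partial_\rho\gamma_Q=w$, that is,
$$\gamma_Q(x)+\gamma_Q'(x)(b-x)=w(x).\tag{13}$$
The map $\gamma_Q$ vanishes on the sphere $\rho=\|a-b\|$, and $w(a)=0$. Hence $\gamma_Q(a)=0$ and $\gamma_Q'(a)=0$. Since $\|a-b\|$ is bounded above and away from zero, $\gamma_Q''$ is bounded on $Q$, uniformly in $Q$ and in small $r$.

Add the negligible map (11) to $f$, with $\kappa|V|<\tau/4$. By (13), on the core of $Q$,
$$(f+g_r)(x)+(f+g_r)'(x)(b-x)=Lx .$$
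So the Newton step from $x$ with right-hand side $Lx$ now lands exactly at $b$. The cores cover $V$ up to a set of measure less than $3\tau/4$. Finally, apply Lemma 3 to the finitely many points $b$. This puts them in $\tilde W$, and alters the map and its derivative only on a set of arbitrarily small measure. Each of the three changes can be taken as small as we wish. □

We now follow whole sequences. Let $\mu$ be the standard Gaussian measure on the space $\mathbb R^{2d}$ of data $\xi=(x_0,y)$. For a state $P$ put
$$G_n(P)=\{\xi:x_2,\dots,x_n\in W\},\qquad G_1(P)=\mathbb R^{2d}.$$

**Lemma 5.** *Let $n\ge1$, let $\Omega\subset(\mathbb R^d)^{n+1}$ be open, and for any state $P$ put*
$$E(P)=\{\xi\in G_n(P):(x_0,\dots,x_n)\in\Omega\}.$$
*Given a smooth state $P$ and $\kappa>0$, there is $\tau>0$ with the following property. For every $\tau$-change $\tilde P$ of $P$, smooth or not, all $\xi\in E(P)$ outside a set of $\mu$-measure less than $\kappa$ satisfy*
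$$\xi\in E(\tilde P),\qquad s(\tilde x_j)=0\quad(0\le j\le n).$$

**Proof.** Choose a compact set $E_0\subset E(P)$ with $\mu(E(P)\setminus E_0)<\kappa/2$. Discard the data for which $s(x_0)>0$ or $s(\tilde x_1)>0$. Since $y=\tilde f(x_0)+\tilde f'(x_0)(\tilde x_1-x_0)$, for fixed $x_0$ the second condition restricts $y$ to a set of Lebesgue measure at most $2^d\tau$. The discarded data thus have $\mu$-measure at most $(1+2^d)\tau$.

For the remaining $\xi\in E_0$ and small $\tau$, (9) and induction on $j$ give $\|\tilde x_j-x_j\|\le C\tau$ and $s(\tilde x_j)=0$ for $j\le n$. Indeed, for $2\le j\le n$ the set $x_j(E_0)$ is a compact subset of $W$, so $\tilde x_j\in W$, where $s=0$. Compactness also gives $(\tilde x_0,\dots,\tilde x_n)\in\Omega$. □

We shall apply Lemma 5 along sequences of changes. At each stage, only finitely many bounds have been imposed on the total size of the later changes. We respect all of them by letting the next change use less than half of what is left of each.

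**Lemma 6.** *Given a smooth state $P$, $n\ge1$ and $\tau>0$, there is a smooth $\tau$-change $\tilde P$ with $\mu(G_n(P)\setminus G_{n+1}(\tilde P))<\tau$.*

**Proof.** *Step 1.* For disjoint open balls $U,V$, put
$$E(P)=\{\xi\in G_n(P):\ x_{n-1}\in U,\ x_n\in V,\ x_j\notin\overline U\text{ for }j<n-1\}.\tag{14}$$
We show that for each $\kappa\in(0,1)$ there are arbitrarily small smooth changes with
$$\mu(E(P)\setminus G_{n+1}(\tilde P))<4\kappa .$$

Choose a compact set $E_0\subset E(P)$ with $\mu(E(P)\setminus E_0)<\kappa$. By averaging over translations, we can place a grid of side $r$ so that $x_{n-1}(\xi)$ lies in a core for all $\xi\in E_0$ outside a set of measure at most $\kappa$. For small $r$, the cubes $Q_1,\dots,Q_J$ that meet $x_{n-1}(E_0)$ lie in $U$. Let $L_j$ be the affine tangent map of $f$ at the centre of $Q_j$. Add to $f$ the map (11) with $\gamma_{Q_j}=L_j-f$, and call the new state $P'$. Its map equals $L_j$ on the core of $Q_j$.

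For $\xi\in E_0$, the points $x_0,\dots,x_{n-1}$ are unchanged, and $x_n$ moves by $O(r)$. Fix $r$ so small that $E_0\subset E(P')$ and that this change is as small as required. Let $E'$ consist of those $\xi\in E(P')$ for which $x_{n-1}$ lies in the core of some $Q_j$. Then $\mu(E(P)\setminus E')<2\kappa$.

Now apply Lemma 4 to $P',V,L_1,\dots,L_J$ with a small parameter $\tau'$, obtaining $\tilde P$. By Lemma 5, all $\xi\in E'$ outside a set of measure less than $\kappa$ satisfy, for some $j$,
$$\xi\in G_n(\tilde P),\qquad\tilde x_{n-1}\in\text{core of }Q_j,\qquad s(\tilde x_{n-1})=0,\qquad\tilde x_n\in V .$$
The last change is confined to $V$, so the tangent map of $\tilde f$ at $\tilde x_{n-1}$ is still $L_j$. Thus $y=L_j\tilde x_n$ and $\tilde x_{n+1}=\tilde N(\tilde x_n,L_j\tilde x_n)$. This point lies in $\tilde W$ unless $y$ belongs to the image under $L_j$ of the $j$th exceptional set in Lemma 4. These images have total measure at most $2^dJ\tau'$, which is less than $\kappa$ for small $\tau'$.

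*Step 2.* Let $\xi\in G_n(P)\setminus G_{n+1}(P)$ and $y\ne f(x_0)$. Then $x_{n-1}\ne x_j$ for $j<n-1$, since otherwise $x_{n+1}=x_{j+2}\in W$. Also $x_{n-1}\ne x_n$. Indeed, equality gives $y=f(x_0)$ if $n=1$, and $x_{n+1}=x_n\in W$ if $n\ge2$. So $\xi$ lies in one of the countably many sets (14) whose balls have rational centres and radii. Finitely many of these sets, $E^1(P),\dots,E^m(P)$, therefore cover $G_n(P)\setminus G_{n+1}(P)$ up to measure less than $\tau/2$.

Put $P_0=P$, and obtain $P_i$ by applying Step 1 to $E^i(P_{i-1})$. By Lemma 5, we can take the changes so small that their total size is less than $\tau$ and
$$\mu\big(E^i(P)\setminus E^i(P_{i-1})\big)<\kappa\quad(1\le i\le m),$$
$$\mu\big(G_{n+1}(P_i)\setminus G_{n+1}(P_m)\big)<\kappa\quad(0\le i\le m).$$
Then $\mu(G_n(P)\setminus G_{n+1}(P_m))<\tau/2+(6m+1)\kappa$, which is less than $\tau$ for small $\kappa$. □

**Proof of Theorem 3.** Start from $P_1=(\mathrm{id},1)$. For $n\ge2$, apply Lemma 6 with the indices $1,\dots,n-1$ in turn. This gives a smooth $\tau_n$-change $P_n=(f_n,\theta_n)$ of $P_{n-1}$ with $\mu(G_n(P_n))>1-1/n$, where $\tau_n$ is as small as we wish. We arrange that $\sum\tau_n<\varepsilon$. We also arrange that $\sum_{k>n}\tau_k$ is below the number given by Lemma 5 for $P_n$, the set $G_n(P_n)$ and $\kappa=1/n$.

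Let $g_n=f_n-f_{n-1}$ and $s_n=\theta_{n-1}-\theta_n$. Then $f_n$ converges uniformly to a map $f$, and $\theta_n$ decreases to a function $\theta\ge\lambda$. To prove differentiability we use a device of Katznelson and Stromberg [14]. At every $x$, each quotient
$$\|g_n(x+h)-g_n(x)-g_n'(x)h\|/\|h\|$$
tends to $0$ with $h$. By (B) and (C) it is at most $2(s_n(x)+\tau_n)$, and these bounds are summable because $\sum s_n(x)\le1$. By dominated convergence, $f$ is Fréchet differentiable at $x$ and $f'(x)=\lim f_n'(x)$.

Conditions (A)–(C) now pass to the limit, and so does (D), by Fatou's lemma. Hence $P=(f,\theta)$ is a state, and it is a $(\sum_{k>n}\tau_k)$-change of $P_n$. This gives (i), and (ii) follows from $\|f'-\theta I\|\le\varepsilon$. By (C), $f-\mathrm{id}$ has Lipschitz constant at most $\frac12+3\varepsilon<1$, so $f$ is a bi-Lipschitz bijection.

By Lemma 5, $\mu(G_n(P))\ge1-2/n$. The sets $G_n(P)$ decrease with $n$, so each has full measure. Thus for almost every $(x_0,y)$ we have $x_n\in W$ for all $n\ge2$. Since $f$ is bi-Lipschitz, the same holds for almost every $(x_0,z)$ with $y=f(z)$.

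Put $S=\{\theta<1\}$. Then $|S|\le\varepsilon$ and $W\subset S$. For $z\notin S$, condition (C) at $z$ gives $\|f(x)-f(z)\|\ge(1-\varepsilon)\|x-z\|$ for all $x$. For $x\in W$ we have $\|f'(x)\|\le\frac12-\varepsilon$. Therefore
$$\|N(x,f(z))-z\|\ge\Big(\frac{1-\varepsilon}{\frac12-\varepsilon}-1\Big)\|x-z\|=\frac{\|x-z\|}{1-2\varepsilon}\qquad(x\in W,\ z\notin S).\tag{15}$$
Since $x_2\in W$ implies $x_2\ne z$, assertion (iii) follows. □

Theorems 2 and 3 together answer the question of Section 1.

**Corollary 1.** *Let $d\ge1$, $0<p\le1$ and $1\le q<\infty$. The following are equivalent.*

*(a) For every differentiable, locally Lipschitz $f$ satisfying (4), and almost every $z$ with $f'(z)$ invertible, the starting points from which (1) with $y=f(z)$ converges to $z$ have density one at $z$.*

*(b) $p=1$ or $pq>d$.*

*The equivalence remains true if (a) is restricted to maps with $\sup_x\|f'(x)^{-1}\|<\infty$.*

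In dimension one, the set $S$ in Theorem 3 cannot be null. Say $f$ is increasing, and let $m=\inf f'>0$. The set $\{f'<2m\}$ has positive measure, since otherwise all difference quotients of $f$ would be at least $2m$. Near a root $z$ in this set, a Newton step multiplies the error by
$$1-\frac{f(x)-f(z)}{(x-z)f'(x)},$$
which stays in a compact subset of $(-1,1)$.

We close by comparing our conditions with the earlier ones. The map of Theorem 3 satisfies (3) with $p=0$ and $BK=(1+8\varepsilon)/(1-6\varepsilon)$. On $\mathbb R^d$, Theorem 2 of [3] gives convergence from every starting point when $BK<1$. So the constant $1$ there cannot be increased, even if one adds the hypothesis (4), with $p<1$ and $pq\le d$, and asks only for the conclusion (a) of Corollary 1.

Finally, Theorem 1 applies to maps that are out of reach of the theorems in [2–6], which control the step on a whole neighbourhood of the root. Let $q<d$, and apply Lemma 3 successively to the points of a dense sequence. In its proof $\|g''\|_q=O(r^{d/q-1})\to0$ for fixed $\delta$, so these norms can be made summable. Passing to the limit as in the proof of Theorem 3, we obtain a state whose map satisfies (4) with $p=1$ and whose open set $W$ is dense. By (15), for every root $z$ outside a set of measure at most $\varepsilon$, the Newton step increases the error on an open dense set. In particular, $f$ is not semismooth at $z$. Nevertheless, by Theorem 2, almost every such root attracts a set of starting points of density one, with order at least two.
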